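\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\B}{{\mathbb B}}
\newcommand{\BL}{{\rm BL}}
\newcommand{\Leb}{{\rm Leb}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\diam}{{\rm diam}}

\begin{document}

\title[Martingale Optimal Entropy Transport Problems]{Sharp Stability and Sample Complexity of Martingale Optimal Entropy Transport Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Martingale optimal transport is unstable with respect to its marginals in dimension $d\geq 2$. We prove that its entropy relaxation, proposed by Chung and Trinh \cite{CT}, is stable in every dimension for compactly supported marginals, the first of which has a bounded density. We compute the sharp modulus of continuity in terms of the two entropies. It is $\delta^{1/2}$ for partial transport, $\delta^{1/3}$ for the $\chi^2$-divergence, and only $1/\log(1/\delta)$ for the logarithmic entropy. We also prove dual attainment and, for semiconcave costs and power entropies, we find the optimal exponent for estimating the value from samples.
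\end{abstract}

\maketitle

\section{Introduction}

Martingale optimal transport arose from model-independent option pricing \cite{BHP}. A finite measure $\boldsymbol\gamma$ on $\R^d\times\R^d$, with marginals $\gamma_1,\gamma_2$ and disintegration $(\gamma_x)$ with respect to $\gamma_1$, is a \emph{martingale plan} if $\int y\,d\gamma_x(y)=x$ for $\gamma_1$-a.e.\ $x$. The problem is to minimize $\int c\,d\boldsymbol\gamma$ among martingale plans with prescribed marginals $\mu_1,\mu_2$.

Marginals are known only approximately, so one needs the problem to depend continuously on them. On the line the value is continuous \cite{BP,W}, and every martingale coupling can be approximated when the marginals are perturbed within the convex order \cite{BJMP}. Br\"uckerhoff and Juillet \cite{BJ} showed that both statements fail for $d\geq2$. Moreover, dual maximizers need not exist even on the line \cite{BNT}, and two empirical measures usually have no martingale coupling at all.

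Chung and Trinh \cite{CT} combined the entropy transport problems of Liero, Mielke and Savar\'e \cite{LMS} with the weak transport problems of Gozlan, Roberto, Samson and Tetali \cite{GRST}. One of their examples is the martingale optimal entropy transport (MOET) problem
\begin{equation}\label{primal}
\cE(\mu_1,\mu_2):=\inf\bigg\{\sum_{i=1}^2\cF_i(\gamma_i|\mu_i)+\int c\,d\boldsymbol\gamma:\ \boldsymbol\gamma\text{ is a martingale plan}\bigg\};
\end{equation}
see also \cite{DF}. For superlinear entropy functions $F_i$, one has $\cF_i(\gamma_i|\mu_i)=\int F_i(d\gamma_i/d\mu_i)\,d\mu_i$ if $\gamma_i\ll\mu_i$, and $\cF_i(\gamma_i|\mu_i)=+\infty$ otherwise. They proved a duality formula which covers \eqref{primal} on compact sets, but gave no application of this problem. In this paper we show that \eqref{primal} removes the instability of martingale transport, and we determine how well each pair of entropies does so.

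We first fix the setting. Let $X:=[-1,1]^d$, let $\cM(X)$ be the set of finite nonnegative Borel measures on $X$, and put $|\mu|:=\mu(X)$ and
\[
\BL(\mu,\nu):=\sup\Big\{\int h\,d(\mu-\nu):\ |h|\leq1,\ {\rm Lip}(h)\leq1\Big\}.
\]
The cost $c:X\times X\to\R$ is bounded in absolute value by $\ell$ and is $\ell$-Lipschitz in each variable. The functions $F_i:[0,\infty)\to[0,\infty]$ are convex, lower semi-continuous and superlinear, and
\begin{equation}\label{E}
F_1(1)=F_2(1)=0,\qquad 0<F_1(0)<\infty,\qquad F_2(0)<\infty.
\end{equation}
We put
\[
f_1(t):=\inf_{s\geq0}\big(st+F_1(s)\big),\qquad f_2(t):=\sup_{s\geq0}\big(st-F_2(s)\big).
\]
These are $F_1^\circ$ and $F_2^*$ in the notation of \cite{CT}. The duality formula reads
\begin{equation}\label{dual}
\cE(\mu_1,\mu_2)=\sup_{\varphi}\bigg\{\int f_1(R\varphi)\,d\mu_1-\int f_2(\varphi)\,d\mu_2\bigg\},
\end{equation}
where $\varphi:X\to(-\infty,+\infty]$ is lower semi-continuous, and $R\varphi(x)$ is the minimum of $\int(\varphi+c(x,\cdot))\,dp$ over probability measures $p$ on $X$ with barycenter $x$.

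For $M\geq1$, let $\cA_M$ be the set of pairs $(\mu_1,\mu_2)\in\cM(X)^2$ such that
\[
\mu_1\leq M\,\Leb,\qquad 1/M\leq|\mu_2|\leq M.
\]
If $F_2'(0)=-\infty$, and only in that case, we also require that the two measures overlap: for some $x_0$ and some $\varrho\geq1/M$,
\begin{equation}\label{overlap}
\mu_1(B(x_0,\varrho))\geq1/M\quad\text{and}\quad\mu_2(H)\geq1/M
\end{equation}
for every closed half-space $H$ which meets $B(x_0,4\varrho)$. We do not assume convex order, irreducibility, or any regularity of $\mu_2$. Finally, define
\begin{equation}\label{omega}
a(L):=\frac1L\int_0^L\big(F_1(0)-f_1(t)\big)\,dt,\qquad
\omega(\delta):=\inf_{L\geq1}\big\{a(L)+\delta f_2(L)\big\}.
\end{equation}
The function $\omega$ is concave and nondecreasing, and $\omega(\delta)\to0$ as $\delta\to0$.

Constants $C$ depend only on $d,M,\ell,F_1,F_2$ and, where they occur, on $\Lambda,q,\kappa$. Our first result says that $\omega$ is a modulus of continuity for the MOET problem.

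\begin{theorem}\label{T-stability}
Let $(\mu_1,\mu_2)\in\cA_M$. Then for all $\nu_1,\nu_2\in\cM(X)$ with $\BL(\mu_i,\nu_i)\leq\delta$, $i=1,2$, we have
\[
|\cE(\nu_1,\nu_2)-\cE(\mu_1,\mu_2)|\leq C\,\omega(\delta).
\]
Moreover, the supremum in \eqref{dual} is attained.
\end{theorem}

For $\mu\in\cM(X)$ let $\mu^n:=\frac{|\mu|}{n}\sum_{j=1}^n\delta_{Z_j}$, where the $Z_j$ are independent with law $\mu/|\mu|$. If $f_2$ grows like $t^q$ and $d\geq3$, Theorem \ref{T-stability} yields at best the rate $n^{-1/(d(q+1))}$ for empirical measures. The true rate is much faster.

\begin{theorem}\label{T-sampling}
Assume that $y\mapsto c(x,y)-\Lambda|y|^2$ is concave for some $\Lambda\geq0$ and all $x$. Assume also that
\begin{equation}\label{growth}
\int_0^\infty\big(F_1(0)-f_1(t)\big)\,dt<\infty,\qquad f_2(t)=O(t^q)\ \text{ as }t\to\infty,
\end{equation}
for some $q\geq1$. Put $\kappa:=\max\{q,(d-1)/2\}$. If $\kappa>1$ and $2q\neq d-1$, then for every $(\mu_1,\mu_2)\in\cA_M$ and $n\geq1$,
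\[
\E\,|\cE(\mu_1^n,\mu_2^n)-\cE(\mu_1,\mu_2)|\leq C\,n^{-1/(\kappa+1)}=C\,n^{-\min\{\frac1{q+1},\frac2{d+1}\}}.
\]
In the remaining cases the bound $Cn^{-1/(\kappa+1)}$ holds with $\kappa$ replaced by any larger number.
\end{theorem}

The hypothesis on $c$ holds for all $C^2$ costs. It also holds for $c=-|x-y|$ and, more generally, for the negative of any Lipschitz payoff which is convex in $y$. Both theorems are sharp, already for the zero cost.

\begin{theorem}\label{T-lower}
Let $c=0$, and let $M$ be large enough in terms of $d,F_1,F_2$. The following hold for all small $\delta$ and all large $n$.
\begin{enumerate}
\item There are $(\mu_1,\mu_2),(\mu_1,\nu_2)\in\cA_M$ with $\BL(\mu_2,\nu_2)\leq\delta$ and $|\cE(\mu_1,\nu_2)-\cE(\mu_1,\mu_2)|\geq\omega(\delta)/C$.
\item Consider any estimator of $\cE(\mu_1,\mu_2)$ based on independent samples of size $n$ from $\mu_1$ and $\mu_2$. Its worst mean absolute error over the pairs of probability measures in $\cA_M$ is at least $\omega(1/n)/C$. If $d\geq3$, it is also at least $n^{-2/(d+1)}/(C\log n)$.
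\end{enumerate}
\end{theorem}

For the usual choices of $F_1$ we obtain the following table (see Example \ref{Ex-entropies}). The powers in its last column are to be read as optimal exponents.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c}
F_2(s)&\text{modulus }\omega(\delta)&\text{estimation rate}\\ \hline
0\text{ on }[0,1],\ +\infty\text{ elsewhere}&\delta^{1/2}&n^{-\min\{\frac12,\frac2{d+1}\}}\\
|s-1|^p,\ p>1&\delta^{\frac{p-1}{2p-1}}&n^{-\min\{\frac{p-1}{2p-1},\frac2{d+1}\}}\\
s\log s-s+1&1/\log(1/\delta)&1/\log n
\end{array}
\]
Thus the logarithmic entropy, which is the standard choice in unbalanced transport, is a poor choice under a martingale constraint. In the worst case it needs a number of samples exponential in the inverse accuracy, even on the line.

The first row has a consequence for the classical martingale problem: the obstruction found in \cite{BJ} disappears if we may discard a small amount of mass.

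\begin{corollary}\label{C-couplings}
Let $\boldsymbol\pi$ be a martingale coupling of probability measures $\mu_1,\mu_2$ on $X$, with $\mu_1\leq M\,\Leb$.
\begin{enumerate}
\item For all probability measures $\nu_1,\nu_2$ on $X$ with $\BL(\mu_i,\nu_i)\leq\delta$, there is a martingale plan $\boldsymbol\gamma$ with $\gamma_i\leq\nu_i$ and $\BL(\boldsymbol\gamma,\boldsymbol\pi)\leq C\sqrt\delta$.
\item If $d\geq4$, the largest mass of a martingale plan with $\gamma_i\leq\mu_i^n$, $i=1,2$, has expectation at least $1-Cn^{-2/(d+1)}$.
\end{enumerate}
Here $C$ depends only on $d$ and $M$, and both orders are optimal.
\end{corollary}

\begin{remark}
Several other remedies for the instability are known. Guo and Ob\l\'oj \cite{GO} relax the martingale constraint. Alfonsi, Corbetta and Jourdain \cite{ACJ} project samples onto the convex order. Zhou, Blanchet and Glynn \cite{ZBG} let the marginals vary in Wasserstein balls. Chen, Xu and Zhang \cite{CXZ} prove quantitative stability in any dimension for a problem with Wasserstein penalties and an entropic regularization of the plan. Mattesini and Wiesel \cite{MW} study continuity of the unrelaxed problem under additional assumptions on the marginals, and dual attainment under a constraint qualification is proved in \cite{CMS}.

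In \eqref{primal} the martingale constraint is exact, the plan is not regularized, and its marginals can only reweight the given measures. In particular $\mu_1$ may charge both sides of the boundary of the convex hull of ${\rm supp}\,\mu_2$. The potentials have no Lipschitz bound near this boundary, and this is the source of the exponents above. Our results are limited to one period and compact supports.
\end{remark}

\begin{remark}
The closest methods come from statistics. Take $c=0$, $\mu_1=\Leb$ and $F_1$ logarithmic, and impose the second marginal exactly, a case outside \eqref{E}. Then \eqref{dual} becomes the log-concave projection of D\"umbgen, Samworth and Schuhmacher \cite{DSS}. Barber and Samworth \cite{BS} proved its sharp H\"older continuity by Lipschitz regularization, and our proof of Theorem \ref{T-stability} builds on that idea. Kur, Dagan and Rakhlin \cite{KDR} obtained the exponent $2/(d+1)$ for log-concave samples by chaining over convex level sets. We also borrow the transfer of covering numbers through a $c$-transform from \cite{HSM}, offset empirical processes from \cite{LRS}, and Poisson moment matching from \cite{WY}.
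\end{remark}

We now outline the proofs. The function $R\varphi$ is not convex, but it agrees with its Lipschitz regularization outside thin layers around convex surfaces (Lemma \ref{L-layer}). This gives Theorem \ref{T-stability}.

Theorem \ref{T-sampling} meets two further obstacles. First, $\mu_2$ is arbitrary, so $\mu_2^n$ need not converge to $\mu_2$ uniformly over convex sets. We show that a potential whose level sets have much $\mu_2$-mass just outside them is far from optimal, and that this deficit pays for its fluctuation (Lemmas \ref{L-thick} and \ref{L-second}). Second, the level sets of $R\varphi$ are not convex. We replace them by a covering estimate for convex functions in relative error (Lemmas \ref{L-entropy} and \ref{L-first}).

Section 2 collects notation and known results. Section 3 contains the proofs of Theorems \ref{T-stability} and \ref{T-sampling} and of Corollary \ref{C-couplings}. Section 4 gives examples, from which Theorem \ref{T-lower} follows.

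\section{Preliminaries}

We write $\mu(h):=\int h\,d\mu$. Balls are closed, $\B:=B(0,1)$, and a dyadic number is an integer power of $2$. Derivatives of convex or concave functions of one variable are right derivatives.

By superlinearity and \eqref{E}, the functions $f_1,f_2$ are finite and nondecreasing on $\R$, and they vanish at $0$. The first is concave, the second is convex, and
\[
f_1(t)\leq t\leq f_2(t),\qquad f_1(+\infty)=F_1(0),\qquad f_2\geq-F_2(0).
\]
The function $a$ is positive and decreases to $0$, while $La(L)$ is nondecreasing. By Fubini's theorem,
\begin{equation}\label{a}
a(L)=\int_0^\infty\min\{1,t/L\}\,f_1'(t)\,dt.
\end{equation}

For a lower semi-continuous $\psi:X\to(-\infty,+\infty]$, let $\check\psi$ be the supremum of its affine minorants. Then $\check\psi(x)$ is the minimum of $p(\psi)$ over probability measures $p$ with barycenter $x$, and it is attained by a finitely supported $p$. So $R\varphi(x)$ is the value at $x$ of the convex envelope of $\varphi+c(x,\cdot)$, and $R\varphi$ is lower semi-continuous. We also put
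\[
\psi_L(y):=\min_{z\in X}\{\psi(z)+L|y-z|\}.
\]
For bounded $\psi$, this is the largest $L$-Lipschitz minorant of $\psi$. It has the same minimum as $\psi$, and it is convex if $\psi$ is.

\begin{lemma}[{\cite[Theorem 1]{CT}}]\label{L-dual}
For all $\mu_1,\mu_2\in\cM(X)$, formula \eqref{dual} holds with the supremum taken over continuous real functions $\varphi$.
\end{lemma}

The cited theorem applies to the weak cost equal to $p(c(x,\cdot))$ if $p$ has barycenter $x$, and to $+\infty$ otherwise. This cost is bounded below and convex in $p$, and it is lower semi-continuous because $X$ is compact.

Allowing lower semi-continuous $\varphi$ does not increase the supremum. Indeed, let $\mu_2(f_2(\varphi))<\infty$, and let $\boldsymbol\gamma$ be a martingale plan with $\gamma_i=\sigma_i\mu_i$ and finite entropies. It suffices to combine
\begin{gather*}
f_1(R\varphi)\leq F_1(\sigma_1)+\sigma_1R\varphi,\qquad \sigma_2\varphi\leq F_2(\sigma_2)+f_2(\varphi),\\
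\gamma_1(R\varphi)\leq\boldsymbol\gamma(c)+\gamma_2(\varphi).
\end{gather*}
Taking $\boldsymbol\gamma=0$ in \eqref{primal} and $\varphi=0$ in \eqref{dual}, we also get
\begin{equation}\label{trivial}
|\cE(\nu_1,\nu_2)|\leq C(|\nu_1|+|\nu_2|).
\end{equation}

Throughout, $\alpha:=\max\{d-1,1\}/2$.

\begin{lemma}[Bronshtein \cite{B}]\label{L-Bron}
Let $0<\varepsilon\leq1$.
\begin{enumerate}
\item The nonempty compact convex subsets of $X$ have an $\varepsilon$-net for the Hausdorff distance with at most $\exp(C\varepsilon^{-\alpha})$ elements.
\item The convex $1$-Lipschitz functions from $[0,1]^j$ to $[-1,1]$, where $1\leq j\leq d$, have an $\varepsilon$-net for the uniform norm with at most $\exp(C\varepsilon^{-j/2})$ elements.
\end{enumerate}
\end{lemma}

For a compact convex $K\subset X$ we define the layer
\[
Z(K,\rho):=\{x\in X:\dist(x,\partial K)\leq\rho\},
\]
which is empty if $K$ is. Since surface area is monotone on convex bodies,
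\begin{equation}\label{volume}
\Leb(Z(K,\rho))\leq C\min\{1,\rho\}.
\end{equation}
The signed distance from $x$ to $\partial K$ is $\max_{|e|=1}(e\cdot x-\max_{y\in K}e\cdot y)$. Hence $Z(K,\rho)\subset Z(K',2\rho)$ whenever $K$ and $K'$ are within Hausdorff distance $\rho$.

\begin{lemma}\label{L-max}
Let $|\mu|\leq C$, and let $h_1,\dots,h_N$ be Borel functions with $|h_j|\leq W$. Put $H:=\log(2N)$.
\begin{enumerate}
\item If $\mu(h_j^2)\leq V$ for all $j$, then
\[
\E\max_j|(\mu^n-\mu)(h_j)|\leq C\big(\sqrt{VH/n}+WH/n\big).
\]
\item If $h_j\geq0$ for all $j$, then for every $\theta>0$,
\[
\E\max_j\big((\mu-\mu^n)(h_j)-\theta\mu(h_j)\big)_+\leq\frac{CWH}{\theta n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $|\mu|=1$. Part (1) is Bernstein's maximal inequality \cite[Lemma 19.33]{vdV}. For (2), the bound $e^{-s}\leq1-s+s^2/2$, $s\geq0$, gives
\[
\E\exp\big(\lambda(\mu-\mu^n)(h_j)\big)\leq\exp\big(\lambda^2W\mu(h_j)/(2n)\big),\qquad\lambda>0.
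\]
For $\lambda=2n\theta/W$ the right side is $\exp(\lambda\theta\mu(h_j))$. By Jensen's inequality, the expectation in (2) is at most $\lambda^{-1}\log(N+1)$.
\end{proof}

\section{Martingale optimal entropy transport problems}

We fix $(\mu_1,\mu_2)\in\cA_M$ and put $\delta_0:=1/(2M^2)$. We start with an a priori bound on the potentials.

\begin{lemma}\label{L-apriori}
There is a constant $b\geq1$ with the following property. If $\BL(\mu_i,\nu_i)\leq\delta_0$ for $i=1,2$, then the supremum in \eqref{dual} for $(\nu_1,\nu_2)$ can be restricted to bounded $\varphi$ with $1-b\leq\min\varphi\leq b$. If $c$ is as in Theorem \ref{T-sampling}, we can also require that $\varphi+\Lambda|\cdot|^2$ be convex.
\end{lemma}

\begin{proof}
By Lemma \ref{L-dual} we may take $\varphi$ bounded. Suppose first that $c$ is as in Theorem \ref{T-sampling}, and put $\psi:=\varphi+\Lambda|\cdot|^2$. If $l$ is an affine minorant of $\varphi+c(x,\cdot)$, then $l-c(x,\cdot)+\Lambda|\cdot|^2$ is a continuous convex minorant of $\psi$, hence of $\check\psi$. So replacing $\varphi$ by the smaller function $\check\psi-\Lambda|\cdot|^2$ does not change $R\varphi$. The remaining steps preserve this convexity.

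We may assume that $\varphi$ does at least as well as the zero function. Then
\begin{equation}\label{energy}
\nu_1\big(F_1(0)-f_1(R\varphi)\big)+\nu_2\big(F_2(0)+f_2(\varphi)\big)\leq C,
\end{equation}
and both integrands are nonnegative. As $|\nu_2|\geq1/(2M)$, we get $\min\varphi\leq C$. If $F_2'(0)>-\infty$, then $f_2$ is constant on $(-\infty,F_2'(0)]$, and we replace $\varphi$ by $\max\{\varphi,F_2'(0)\}$.

Otherwise \eqref{overlap} holds. Testing with $M$-Lipschitz cutoff functions, we find that $\nu_1(B(x_0,2\varrho))\geq1/(2M)$, and that $\nu_2(H)\geq1/(2M)$ for every closed half-space $H$ meeting $B(x_0,3\varrho)$. Note that \eqref{overlap} forces $B(x_0,4\varrho)\subset X$.

For $x\in B(x_0,3\varrho)$ we have $\varphi\geq\check\varphi(x)$ on $X\cap H$ for some closed half-space $H\ni x$. So \eqref{energy} gives $\check\varphi(x)\leq C$. Since $R\varphi\leq\check\varphi+\ell$, it also gives a point $x_1\in B(x_0,2\varrho)$ with $\check\varphi(x_1)\geq-C$. A subgradient of $\check\varphi$ at $x_1$ therefore has norm at most $C/\varrho\leq CM$. Hence $\varphi\geq\check\varphi\geq-C$ on $X$.
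\end{proof}

It is convenient to make the potentials and the cost positive. In the proof of Theorem \ref{T-stability} we take $\Lambda=0$ in what follows. We substitute $g=\varphi+b+\Lambda|\cdot|^2$ and define
\begin{align*}
k(x,y)&:=c(x,y)-\Lambda|y|^2+\ell+\Lambda d,\\
Sg(x)&:=\min\{p(g+k(x,\cdot)):\ p\text{ has barycenter }x\},\\
f(t)&:=f_1(t-b-\ell-\Lambda d),\\
\Psi g(y)&:=f_2(g(y)-b-\Lambda|y|^2).
\end{align*}
There is a constant $A\geq1$ such that $0\leq k\leq A$ and $k$ is $A$-Lipschitz in each variable. Thus $\check g\leq Sg\leq\check g+A$. The dual functional becomes
\[
J(g|\nu):=\nu_1(f(Sg))-\nu_2(\Psi g)\leq\cE(\nu_1,\nu_2).
\]
Let $\cG$ be the set of bounded lower semi-continuous $g$ with $1\leq\min g\leq C_0:=2b+\Lambda d$, and let $\cG^c$ consist of its convex elements. By Lemma \ref{L-apriori}, it suffices to maximize $J(\cdot|\nu)$ over $\cG$, or over $\cG^c$ in the setting of Theorem \ref{T-sampling}.

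The function $f$ is bounded and Lipschitz on $[0,\infty)$. From \eqref{a} and $a(L)\geq a(1)/L$ we get
\begin{equation}\label{a2}
\int_1^\infty\min\{1,t/L\}\,f'(t)\,dt\leq C\,a(L),\qquad L\geq1.
\end{equation}

We will use two properties of $u:=Sg$ for $g\in\cG$. First, let $p$ be finitely supported with barycenter $x$, let $z:X\to X$, and let $x'$ be the barycenter of $z_\sharp p$. Testing $Sg(x')$ with $z_\sharp p$ and writing $m:=\int|y-z(y)|\,dp(y)$, we get
\begin{equation}\label{move}
|x-x'|\leq m,\qquad u(x')\leq p\big(g\circ z+k(x,\cdot)\big)+2Am.
\end{equation}
Second, let $U_x$ be the convex envelope of $g+k(x,\cdot)$. For $x$ in the interior of $X$, let $\xi(x)$ be a subgradient of $U_x$ at $x$. Since $u(x')=U_{x'}(x')$ and $|U_x-U_{x'}|\leq A|x-x'|$, we have
\begin{equation}\label{slope}
u(x')\geq u(x)+\xi(x)\cdot(x'-x)-A|x'-x|\quad\text{for every }x'\in X.
\end{equation}

\begin{lemma}\label{L-layer}
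Let $g\in\cG$, $u:=Sg$, $K_t:=\{\check g\leq t\}$ and $L>0$. Then
\begin{enumerate}
\item $S(g_{L+2A})\geq u_L$;
\item if $u_L(x)\leq t$ and $u_L(x)<u(x)$, then $x\in Z(K_t,3At/L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $p$ be finitely supported and optimal for $S(g_{L+2A})(x)$, and let $z(y)$ attain the minimum defining $g_{L+2A}(y)$. Then \eqref{move} gives $u(x')\leq S(g_{L+2A})(x)-Lm$. So $u_L(x)\leq u(x')+L|x-x'|\leq S(g_{L+2A})(x)$.

(2) Note that $t\geq1$. There is $x'$ with $u(x')+L|x-x'|\leq t$. As $u\geq\check g\geq1$, we get $x'\in K_t$ and $\dist(x,K_t)\leq t/L$. Put $\rho:=3At/L$ and suppose that $x\notin Z(K_t,\rho)$. Then $B(x,\rho)\subset K_t$, and in particular $\rho\leq1$. On this ball $0\leq U_x\leq t+A$, so
\[
|\xi(x)|+A\leq(t+2A)/\rho\leq L.
\]
Now \eqref{slope} gives $u_L(x)=u(x)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-stability}]
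Since $\omega(\delta)\geq\delta$, by \eqref{trivial} we may assume that $\delta\leq\delta_0$. Let $\lambda,\lambda'$ denote the pairs $(\mu_1,\mu_2)$ and $(\nu_1,\nu_2)$, in either order. Fix $L\geq1$ and $g\in\cG$, and put $u:=Sg$.

If $\rho\geq1/L$, there is an $L$-Lipschitz function between the indicators of $Z(K,\rho)$ and $Z(K,2\rho)$. So \eqref{volume} gives $\lambda_1(Z(K,\rho))\leq C\min\{1,\rho\}+\delta L$. By Lemma \ref{L-layer}(2) and \eqref{a2},
\begin{equation}\label{loss}
\lambda_1\big(f(u)-f(u_L)\big)=\int_1^\infty f'(t)\,\lambda_1\{u_L\leq t<u\}\,dt\leq C(a(L)+\delta L).
\end{equation}

Put $G:=g_{L+2A}\leq g$. Then $1\leq G\leq C_1L$ for a constant $C_1\geq1$. Since $sf_2'(s)\leq f_2(2s)$ for $s>0$, the function $\Psi G$ has uniform norm and Lipschitz constant at most $Cf_2(2C_1L)$. The same is true of $f(u_L)$, because $L\leq f_2(2C_1L)$. By Lemma \ref{L-layer}(1) and \eqref{loss},
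\begin{align*}
\cE(\lambda')\geq J(G|\lambda')&\geq\lambda_1'(f(u_L))-\lambda_2'(\Psi G)\\
&\geq\lambda_1(f(u_L))-\lambda_2(\Psi G)-C\delta f_2(2C_1L)\\
&\geq J(g|\lambda)-C\big(a(L)+\delta f_2(2C_1L)\big).
\end{align*}
We take the supremum over $g$ and use $a(L)\leq2C_1a(2C_1L)$. This gives
\[
|\cE(\nu_1,\nu_2)-\cE(\mu_1,\mu_2)|\leq C\big(a(L')+\delta f_2(L')\big)
\]
for every $L'\geq2C_1$. For $1\leq L'\leq2C_1$ the same bound follows from \eqref{trivial}, as $a(L')\geq a(2C_1)>0$. This proves the estimate.

For the attainment, let $(g^{(j)})\subset\cG$ be a maximizing sequence for $J(\cdot|\mu)$. Passing to a subsequence, we may assume that for every integer $L\geq1$ the functions $(g^{(j)})_L$ converge uniformly to some $G^{(L)}$. The limits increase with $L$. The computation above with $\delta=0$ gives
\[
J(G^{(L)}|\mu)\geq\cE(\mu_1,\mu_2)-Ca(L-2A),\qquad L\geq2A+1.
\]
The function $g:=\sup_LG^{(L)}$ is lower semi-continuous and $Sg\geq SG^{(L)}$. By monotone convergence $\mu_2(\Psi G^{(L)})\to\mu_2(\Psi g)$. Hence $J(g|\mu)\geq\cE(\mu_1,\mu_2)$, and $g-b$ is a maximizer in \eqref{dual}.
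\end{proof}

We now work under the assumptions of Theorem \ref{T-sampling}. In all its cases, $\kappa>1$, $\kappa\geq\max\{q,\alpha\}$, and $\kappa>q$ if $q=\alpha$. We put
\[
r:=n^{-1/(\kappa+1)},\qquad\text{so that}\qquad r^{-\kappa}/n=r\geq n^{-1/2}.
\]
The function $\tau:=F_1(0)-f$ is nonincreasing, and it is integrable on $(0,\infty)$ by \eqref{growth}. Using also the concavity of $f$, we have
\begin{equation}\label{tau}
tf'(t)\leq2\tau(t/2)\quad(t>0),\qquad\sum_{T\geq1\text{ dyadic}}T\,\tau(T/12)\leq C.
\end{equation}

For $g\in\cG^c$ and $s>0$ we define
\[
g^s(y):=\min_{z\in X}\max\{g(z),|y-z|/s\}.
\]
Then $g^s\in\cG$ and $g^s\leq g$. With $K_t=\{g\leq t\}$, we have $\{g^s\leq t\}=X\cap(K_t+st\B)$. Thus each level set is thickened in proportion to its height. The next lemma bounds the price of this operation.

\begin{lemma}\label{L-thick}
For every $g\in\cG^c$ and $s>0$ we have $\mu_1\big(f(Sg)-f(Sg^s)\big)\leq Cs$.
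\end{lemma}

\begin{proof}
We may assume that $s\leq1$. Put $u:=Sg$ and $v:=Sg^s\leq u$. Since $g$ is bounded, $\xi$ is locally bounded in the interior of $X$. By \eqref{slope}, $u$ is locally Lipschitz there, and $|\nabla u-\xi|\leq A$ almost everywhere. We claim that
\begin{equation}\label{BV}
\int_{K_t}|\nabla u|\,dx\leq Ct,\qquad t\geq1.
\end{equation}
Consider a chord of the interior of $K_t$ parallel to the $i$-th axis, and let $x'$ come after $x$ on it. Adding \eqref{slope} for $(x,x')$ and for $(x',x)$, we get $\xi_i(x')\geq\xi_i(x)-2A$. Hence $\partial_iu(x')\geq\partial_iu(x)-4A$ whenever both derivatives exist. The chord therefore splits into an interval where $\partial_iu\leq0$, followed by an interval where $\partial_iu\geq-4A$. As $1\leq u\leq t+A$ on $K_t$, the variation of $u$ on the chord is at most $Ct$. Fubini's theorem gives \eqref{BV}.

Now fix $x$. We apply \eqref{move} with $p$ optimal for $v(x)$ and with $z(y)$ attaining $g^s(y)$. Then $g\circ z\leq g^s$ and $m\leq s\,p(g^s)\leq sv(x)$. So there is $x'$ with
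\[
|x-x'|\leq sv(x),\qquad u(x')\leq(1+2As)v(x).
\]
Let $T\geq2$ be dyadic, let $D_T:=\{T/2\leq v<T\}$, and let $K:=K_{3AT}$. For $x\in D_T$ we have $x'\in K$. Hence the part of $D_T$ outside the interior of $K$ lies in $Z(K,sT)$, and on it $f(u)-f(v)\leq\tau(T/2)$. On the rest of $D_T$, \eqref{slope} gives $u-v\leq(|\xi|+3A)sT$. There \eqref{tau} yields, almost everywhere,
\[
f(u)-f(v)\leq f'(T/2)(u-v)\leq4s\,\tau(T/4)\,(|\nabla u|+4A).
\]
By \eqref{volume} and \eqref{BV}, the $\mu_1$-integral of $f(u)-f(v)$ over $D_T$ is at most $CsT\tau(T/4)$. We conclude by summing over $T$.
\end{proof}

We can now control the sampling error of the second marginal.

\begin{lemma}\label{L-second}
There is a random variable $Y\geq0$ with $\E Y\leq Cr$ such that
\[
\mu_1(f(Sg))-\mu_2^n(\Psi g)\leq\cE(\mu_1,\mu_2)+Y\quad\text{for every }g\in\cG^c.
\]
\end{lemma}

\begin{proof}
For $t\geq1$ put $w_t(y):=f_2'(t-b-\Lambda|y|^2)$. By \eqref{growth}, $0\leq w_t\leq Ct^{q-1}$. Writing $\Psi1$ for the image of the constant function $1$, we have
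\[
\Psi g=\Psi1+\int_1^\infty w_t\mathbf 1_{X\setminus K_t}\,dt.
\]
Let $s_j:=2^jr$, and let $m$ be the first index with $s_{m-1}\geq\diam X$.

For $0\leq j\leq m$ and $t\geq1$ we define a set $Q_j(t)$. It is empty if $K_t$ is empty. Otherwise, let $T$ be dyadic with $T\leq t<2T$, and fix a net of accuracy $\min\{1,s_jT/4\}$ as in Lemma \ref{L-Bron}(1). Let $P$ be its first element within this distance of $K_t$, and put $Q_j(t):=P+\frac34s_jt\B$. This choice is measurable in $t$, and
\[
K_t+s_{j-1}t\B\subset Q_j(t)\subset K_t+s_jt\B.
\]
Define
\[
\Psi_j:=\Psi1+\int_1^\infty w_t\mathbf 1_{X\setminus Q_j(t)}\,dt.
\]
Then $\Psi g\geq\Psi_0\geq\dots\geq\Psi_m$ and $\Psi_j\geq\Psi g^{s_j}$. We introduce the deficit
\[
\Delta:=\cE(\mu_1,\mu_2)-\mu_1(f(Sg))+\mu_2(\Psi_0).
\]
From $J(g^{s_j}|\mu)\leq\cE(\mu_1,\mu_2)$ and Lemma \ref{L-thick}, we get
\begin{equation}\label{deficit}
\mu_2(\Psi_0-\Psi_j)\leq\Delta+Cs_j.
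\end{equation}
From $\Psi g\geq\Psi_0$, we get
\begin{equation}\label{goal}
\mu_1(f(Sg))-\mu_2^n(\Psi g)\leq\cE(\mu_1,\mu_2)-\Delta+(\mu_2-\mu_2^n)(\Psi_0).
\end{equation}

We estimate the last term along the chain. For $1\leq j\leq m$,
\[
\Psi_{j-1}-\Psi_j=\int_1^\infty w_t\mathbf 1_{Q_j(t)\setminus Q_{j-1}(t)}\,dt.
\]
The integrand vanishes on $X$ if $s_jt\geq4\,\diam X$. For each smaller $t$, as $g$ varies, it ranges over a fixed family of at most $\exp(C(s_jt)^{-\alpha})$ functions. Fix $\beta\in(1,\kappa)$ and put $\theta_j:=2^{-\beta(j-1)}$. We apply Lemma \ref{L-max}(2) for each $t$ and integrate in $t$. This gives random variables $Y_j\geq0$, not depending on $g$, such that
\[
(\mu_2-\mu_2^n)(\Psi_{j-1}-\Psi_j)\leq\theta_j\,\mu_2(\Psi_{j-1}-\Psi_j)+Y_j
\]
and
\[
\E Y_j\leq\frac C{\theta_jn}\int_1^{C/s_j}t^{q-1}(s_jt)^{-\alpha}\,dt\leq\frac{Cs_j^{-\kappa}}{\theta_jn}\leq Cr\,2^{(\beta-\kappa)j}.
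\]
Set $\theta_{m+1}:=0$. Summing by parts and using \eqref{deficit}, $\theta_1=1$ and $\beta>1$, we obtain
\[
\sum_{j=1}^m\theta_j\,\mu_2(\Psi_{j-1}-\Psi_j)=\sum_{j=1}^m(\theta_j-\theta_{j+1})\,\mu_2(\Psi_0-\Psi_j)\leq\Delta+Cr.
\]
Finally, $\Psi_m=\Psi1+\int_1^{\min g}w_t\,dt$. So $(\mu_2-\mu_2^n)(\Psi_m)$ is at most
\[
Y_0:=|(\mu_2-\mu_2^n)(\Psi1)|+\int_1^{C_0}|(\mu_2-\mu_2^n)(w_t)|\,dt,
\]
and $\E Y_0\leq Cn^{-1/2}\leq Cr$. Altogether $(\mu_2-\mu_2^n)(\Psi_0)\leq\Delta+Y$, where $Y:=Cr+\sum_{j=0}^mY_j$. The deficit cancels in \eqref{goal}, and the lemma follows.
\end{proof}

We turn to the first marginal. Let $\cG^c_L$ be the set of $L$-Lipschitz functions in $\cG^c$. Lemma \ref{L-Bron}(2) bounds the logarithm of its covering number by $C(L/\eta)^{d/2}$. We need a smaller power of $L$, which is available if errors are measured relatively.

\begin{lemma}\label{L-entropy}
For $L\geq1$ and $0<\eta\leq1$, the set $\cG^c_L$ has an $\eta$-net for the distance $\|\log G-\log G'\|_\infty$ with at most $\exp(CL^\alpha\eta^{-d/2})$ elements.
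\end{lemma}

\begin{proof}
Put $\varepsilon:=\eta/6$. Every $G\in\cG^c_L$ takes values in $[1,CL]$. For dyadic $T\in[1,CL]$ and dyadic $w\in[T/L,1]$, define
\[
E^G_{T,w}(z,s):=\min_{y\in X}\Big\{|z-y|+w\Big(\frac{G(y)}T-s\Big)_+\Big\},\qquad z\in\partial(2X),\ s\in[0,2].
\]
We will partition $\cG^c_L$ into cells such that any $G,G'$ in the same cell satisfy
\begin{equation}\label{cells}
\|G_T-G'_T\|_\infty\leq\varepsilon T,\qquad\|E^G_{T,w}-E^{G'}_{T,w}\|_\infty\leq\varepsilon w
\end{equation}
for all these $T$ and $w$.

We first show that such a cell has diameter at most $\eta$. Fix $y_0\in X$ and a dyadic $T$ with $T\leq G'(y_0)<2T$. Let $\zeta$ be a subgradient of $G'$ at $y_0$ with $|\zeta|\leq L$. If $|\zeta|\leq T$, then $G'(y_0)=G'_T(y_0)\leq G(y_0)+\varepsilon T$.

If $|\zeta|>T$, choose a dyadic $w$ with $1\leq w|\zeta|/T<2$. Then $T/L\leq w\leq1$. Take $\lambda>0$ with $z:=y_0+\lambda\zeta/|\zeta|\in\partial(2X)$, and put $s:=G'(y_0)/T-3\varepsilon$. For $y\in X$ and $t:=\zeta\cdot(y-y_0)/|\zeta|$, we have $|z-y|\geq\lambda-t$ and $G'(y)\geq G'(y_0)+t|\zeta|$. Therefore
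\[
E^{G'}_{T,w}(z,s)\geq\lambda+\min_{t\in\R}\big\{-t+w(3\varepsilon+t|\zeta|/T)_+\big\}=\lambda+\frac{3\varepsilon T}{|\zeta|}>\lambda+\varepsilon w.
\]
On the other hand, $E^G_{T,w}(z,s)\leq\lambda+w(G(y_0)/T-s)_+$. So \eqref{cells} forces $G(y_0)>Ts$. In both cases
\[
G(y_0)\geq(1-3\varepsilon)G'(y_0)\geq e^{-\eta}G'(y_0),
\]
and the roles of $G$ and $G'$ can be exchanged.

It remains to count the cells. The functions $G_T/T$ are convex, $1$-Lipschitz and bounded by $C$. By Lemma \ref{L-Bron}(2), the first condition in \eqref{cells} needs at most $\exp(C\varepsilon^{-d/2})$ classes for each $T$.

Now fix $T$, $w$ and a facet of $2X$, and write $E:=E^G_{T,w}$. This function is jointly convex, bounded by $C$, $1$-Lipschitz in $z$ and $w$-Lipschitz in $s$. Since $|z-y|\geq1$ for $y\in X$, the function $E(z,s)-|z|^2/2$ is a minimum of concave functions of $z$. Thus $0\leq D_z^2E\leq I$ on the facet.

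By Lemma \ref{L-Bron}(2) in dimension $d-1$, or trivially if $d=1$, we can form $\exp(Cw^{-\alpha})$ classes in each of which $E(\cdot,0)$ is determined up to $w$. Fix one class, and divide the facet into at most $Cw^{-(d-1)/2}$ cubes $Q$ with side comparable to $\sqrt w$. On each $Q$ there is an affine function $l_Q(z)$, depending only on the class, with $|E-l_Q|\leq Cw$ on $Q\times[0,2]$.

Rescale $Q\times[0,2]$ to $[0,1]^d$. The function $(E-l_Q)/w$ becomes convex, bounded by $C$ and $2$-Lipschitz in the last variable. Its second derivatives in the other variables are bounded by $C$, so it is $C$-Lipschitz. By Lemma \ref{L-Bron}(2), $\exp(C\varepsilon^{-d/2})$ subclasses per cube determine it up to $\varepsilon$. So the second condition in \eqref{cells} needs at most $\exp(Cw^{-\alpha}\varepsilon^{-d/2})$ classes for each $(T,w)$. The logarithm of the total number of cells is at most
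\[
C\varepsilon^{-d/2}\sum_T\Big(1+\sum_ww^{-\alpha}\Big)\leq C\varepsilon^{-d/2}\sum_T\big(1+(L/T)^\alpha\big)\leq CL^\alpha\varepsilon^{-d/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{L-first}
There is a random variable $Y'$ with $\E Y'\leq Cr$ such that $|(\mu_1^n-\mu_1)(f(Sg))|\leq Y'$ for every $g\in\cG^c$.
\end{lemma}

\begin{proof}
All suprema below are bounded by sums of finite maxima, so their measurability plays no role. Let $L_j:=4A\,2^j$, and let $m\geq0$ be the first index with $L_m\geq1/r$. For $L\in\{L_0,\dots,L_m\}$ and $G\in\cG^c$, put
\[
h_{G,L}:=f(SG)-f(S(G_L)),\qquad
e_{G,L}:=\sum_{T\geq2\text{ dyadic}}\tau(T/12)\,\mathbf 1_{Z(\{G\leq T\},\,6AT/L)}.
\]
We claim that $0\leq h_{G,L}\leq e_{G,L}\leq C$, and that
\begin{equation}\label{increment}
|h_{G,L}-h_{G',L}|\leq4\eta\,(e_{G,L}+e_{G',L})\quad\text{if }\|\log G-\log G'\|_\infty\leq\eta\leq1.
\end{equation}

By symmetry it suffices to consider a point $x$ with $h_{G,L}(x)>0$. Let $T$ be dyadic with $T/2\leq S(G_L)(x)<T$. As $L-2A\geq L/2$, Lemma \ref{L-layer}(1) gives
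\[
(SG)_{L/2}(x)\leq S(G_L)(x)<SG(x).
\]
Then Lemma \ref{L-layer}(2) shows that $e_{G,L}(x)\geq\tau(T/12)\geq h_{G,L}(x)$. Next, for $\lambda\geq1$ we have $(\lambda G)_L\leq\lambda G_L$ and, since $k\geq0$, $S(\lambda G)\leq\lambda SG$. So passing from $G$ to $G'$ changes $\log SG(x)$ and $\log S(G_L)(x)$ by at most $\eta$. All four values are at least $T/6$, and $tf'(t)\leq2\tau(T/12)$ for $t\geq T/6$ by \eqref{tau}. This proves the claim.

For $\rho\in[r/C,1]$, a $\rho$-net of convex sets, together with \eqref{volume} and Lemma \ref{L-max}(1), gives
\[
\E\sup_K\mu_1^n(Z(K,\rho))\leq C(\rho+\rho^{-\alpha}/n)\leq C\rho.
\]
The bound $C\rho$ is trivial for $\rho\geq1$. Since $L\leq C/r$, we deduce from \eqref{tau} that
\begin{equation}\label{envelope}
\E\sup_{G\in\cG^c}(\mu_1+\mu_1^n)(e_{G,L})\leq C/L.
\end{equation}

Fix $\beta$ with $\max\{2,d/2\}<\beta<\kappa+1$. By Lemma \ref{L-entropy}, for every $i\geq0$ the set $\cG^c_{2L}$ has a $2^{-i-1}$-net with at most $\exp(CL^\kappa2^{\beta i})$ elements. Let $\pi_iG$ be a nearest point to $G$ in this net. Let $I\geq0$ be the first index with $L^\kappa2^{\beta I}\geq n/L$. Then
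\[
L^\kappa2^{\beta I}\leq Cn/L,\qquad 2^{-I}\leq(Lr)^{(\kappa+1)/\beta}.
\]
For $G\in\cG^c_{2L}$ we write
\[
h_{G,L}=h_{\pi_0G,L}+\sum_{i=1}^I\big(h_{\pi_iG,L}-h_{\pi_{i-1}G,L}\big)+\big(h_{G,L}-h_{\pi_IG,L}\big).
\]
By the claim and \eqref{envelope}, the term of index $i\in\{0,\dots,I\}$ is bounded by $C2^{-i}$, and its square has $\mu_1$-integral at most $C4^{-i}/L$. We apply Lemma \ref{L-max}(1) to these terms. Its square root term dominates, up to a constant, by the choice of $I$. The remainder is handled by \eqref{increment} and \eqref{envelope}. Since $\beta>2$, we get
\begin{align*}
\E\sup_{G\in\cG^c_{2L}}|(\mu_1^n-\mu_1)(h_{G,L})|
&\leq C\sum_{i=0}^I2^{-i}\sqrt{\frac{L^\kappa2^{\beta i}}{Ln}}+\frac{C2^{-I}}L\\
&\leq\frac{C2^{-I}}L\leq Cr\,(Lr)^{\frac{\kappa+1}\beta-1}.
\end{align*}
The same argument with $L=L_0$, and with a constant in place of $e_{G,L}$, gives the bound $Cr$ for the functions $f(SG)$, $G\in\cG^c_{L_0}$.

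Finally, $(g_{2L})_L=g_L$, so every $g\in\cG^c$ satisfies
\[
f(Sg)=f(S(g_{L_0}))+\sum_{j=0}^{m-1}h_{g_{2L_j},L_j}+h_{g,L_m}.
\]
As $\beta<\kappa+1$, the bounds for the middle terms form a geometric series with sum at most $Cr$. The last term contributes at most $C/L_m\leq Cr$ by \eqref{envelope}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-sampling}]
Put $D:=\cE(\mu_1^n,\mu_2^n)-\cE(\mu_1,\mu_2)$. The test functions defining $\BL$ form a compact subset of $C(X)$. By a finite net and Hoeffding's inequality, $\BL(\mu_i^n,\mu_i)\leq\delta_0$ for $i=1,2$ outside an event of probability at most $Ce^{-n/C}$. On that exceptional event $|D|\leq C$ by \eqref{trivial}. Outside it, Lemmas \ref{L-apriori}, \ref{L-second} and \ref{L-first} give $D\leq Y+Y'$. Hence $\E D_+\leq Cr$.

For a fixed bounded potential, the dual functional is linear in the two measures. So $\E D\geq0$ by Lemma \ref{L-dual}, and $\E|D|\leq2\,\E D_+\leq Cr$.
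\end{proof}

\begin{proof}[Proof of Corollary \ref{C-couplings}]
Take $F_1(s)=1-s$ and $F_2(s)=0$ on $[0,1]$, both equal to $+\infty$ for $s>1$. Then $f_1(t)=\min\{t,1\}$ and $f_2(t)=t_+$. Condition \eqref{overlap} is not required, and $\omega(\delta)\leq C\sqrt\delta$ in the relevant range $\delta\leq2$.

(1) Let $\Gamma$ be the convex and weakly compact set of martingale plans with $\gamma_i\leq\nu_i$. For every $c$ with $|c|\leq1$ and ${\rm Lip}(c)\leq1$, Theorem \ref{T-stability} gives
\[
\min_{\boldsymbol\gamma\in\Gamma}\boldsymbol\gamma(c)\leq\cE(\nu_1,\nu_2)\leq\boldsymbol\pi(c)+C\sqrt\delta.
\]
By the minimax theorem, a single $\boldsymbol\gamma\in\Gamma$ satisfies $\boldsymbol\gamma(c)-\boldsymbol\pi(c)\leq C\sqrt\delta$ for all such $c$.

(2) For $c=0$ we have $\cE(\mu_1,\mu_2)=0$, while $\cE(\mu_1^n,\mu_2^n)$ is one minus the largest mass in question. We apply Theorem \ref{T-sampling} with $q=1$.

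The optimality of both orders is shown in Example \ref{Ex-hull}.
\end{proof}

\section{Examples}

We first compute $\omega$ for the usual entropies, and then we construct the measures which prove Theorem \ref{T-lower}.

\begin{example}[Partial, power and logarithmic entropies]\label{Ex-entropies}
If $F_1'(0)>-\infty$, then $f_1=F_1(0)$ on a half-line. If $F_1(s)=s\log s-s+1$, then $f_1(t)=1-e^{-t}$. In both cases the first condition in \eqref{growth} holds, and $a(L)\asymp1/L$.

If moreover $f_2(t)\asymp t^q$ for $t\geq1$, then $\omega(\delta)\asymp\delta^{1/(q+1)}$ for small $\delta$. Partial transport has $q=1$. The entropy $|s-1|^p$ has $q=p/(p-1)$, so that $q=2$ for the $\chi^2$-divergence.

If $F_2$ is logarithmic, then $f_2(t)=e^t-1$ and $\omega(\delta)\asymp1/\log(1/\delta)$. It is classical that $\E\,\BL(\mu_i^n,\mu_i)\leq Cn^{-1/(d+2)}$. So Theorem \ref{T-stability} and the concavity of $\omega$ bound the mean sampling error by $C/\log n$ for every Lipschitz cost. This matches Theorem \ref{T-lower}(2).
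\end{example}

From now on $c=0$. We use repeatedly that, for a martingale plan with $\gamma_2\ll\mu_2$, the measure $\gamma_1$ is concentrated on the convex hull of ${\rm supp}\,\mu_2$. A measure written on $[-1,1]$ stands for its product with the uniform probability on $[-1,1]^{d-1}$. The plans we construct between such measures move only the first coordinate.

\begin{example}[A small distant mass]\label{Ex-far}
Take $t_0\in\partial F_2(1/2)$. Then $t_0\leq0$, so $s\mapsto F_1(s)+t_0s$ has a minimizer $\sigma_0\geq1$. Put $\theta:=1/(2\sigma_0)$ and, for small $\varepsilon\leq1/4$,
\begin{gather*}
\mu_1:=\theta\,\Leb|_{[-1,0]}+(1-\theta)\,\Leb|_{[0,1]},\\
\mu_2:=\tfrac12(\delta_{-1}+\delta_0),\qquad\nu_2:=(1-\varepsilon)\mu_2+\varepsilon\delta_1.
\end{gather*}
Both pairs lie in $\cA_M$ for large $M$, with $x_0=(-\frac12,0,\dots,0)$ and $\varrho=1/10$.

By Jensen's inequality, a martingale plan of mass $z$ for $(\mu_1,\mu_2)$ costs at least $(1-\theta)F_1(0)+\theta F_1(z/\theta)+F_2(z)$. Both $\theta F_1(z/\theta)+t_0z$ and $F_2(z)-t_0z$ are minimal at $z=1/2$. Hence
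\[
\cE(\mu_1,\mu_2)\geq E_0:=(1-\theta)F_1(0)+\theta F_1(\sigma_0)+F_2(1/2).
\]

For small $\varepsilon$ we have $\omega(\varepsilon)<a(1)$, so the infimum defining $\omega(\varepsilon)$ is attained at some $L>1$. Put $\sigma(s):=f_1'(Ls)\in[0,1]$ and $m:=\int_0^1s\sigma(s)\,ds=-a'(L)$. Optimality of $L$ means that $m/\varepsilon\in\partial f_2(L)$. The equality cases of Fenchel's inequality are
\[
F_1(\sigma(s))=f_1(Ls)-Ls\sigma(s),\qquad\varepsilon F_2(m/\varepsilon)=Lm-\varepsilon f_2(L).
\]
Together they give
\begin{equation}\label{exact}
\int_0^1\big(F_1(0)-F_1(\sigma(s))\big)\,ds-\varepsilon F_2(m/\varepsilon)=\omega(\varepsilon).
\end{equation}

We now build a martingale plan for $(\mu_1,\nu_2)$. Its first marginal has Lebesgue density $1/2$ on $[-1,0]$ and $\sigma/8$ on $[0,1]$. Each point is split between the two endpoints of its interval. The point $-1$ receives mass $1/4$, the point $0$ receives mass between $1/4$ and $3/8$, and the point $1$ receives mass $m/8$. So the densities at $-1$ and $0$ with respect to $\nu_2$ lie in $[1/2,1]$, where $F_2\leq F_2(1/2)$. By the convexity of $F_1,F_2$ and by \eqref{exact},
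\[
\cE(\mu_1,\nu_2)\leq E_0-\tfrac18\omega(\varepsilon)+\varepsilon F_2(0).
\]
Since $\omega(\varepsilon)\geq\inf_{L>0}\{a(1)/L+\varepsilon L\}=2\sqrt{a(1)\varepsilon}$, we conclude that for small $\varepsilon$
\begin{equation}\label{gap}
\cE(\mu_1,\mu_2)-\cE(\mu_1,\nu_2)\geq\omega(\varepsilon)/16.
\end{equation}
\end{example}

\begin{example}[Many small caps]\label{Ex-caps}
Let $d\geq3$ and let $h$ be small. Choose $N\asymp h^{-(d-1)/2}$ unit vectors $b_1,\dots,b_N$ such that the $2N$ caps $\{x\in\B:\pm b_j\cdot x\geq1-h\}$ are disjoint. Let $\Sigma_j$ be the convex hull of $b_j$ and of a regular $(d-1)$-simplex inscribed in the rim of its cap. These simplices have a common volume $v\asymp h^{(d+1)/2}$, and $Nv\asymp h$. For large $n$ we put $k:=\lceil2\log_2n\rceil$, and we choose $h$ so that $v=1/(50nk)$.

Let $U$ be the uniform probability on $[-\frac1{4d},\frac1{4d}]^d$, and let
\[
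\mu_1:=(1-2Nv)U+\sum_{j=1}^N\Leb|_{\Sigma_j\cup(-\Sigma_j)}.
\]
For $I\in\{-k,\dots,k\}^N$, let $\lambda^I$ be the measure with
\begin{itemize}
\item mass $1/(2d)$ at each point $\pm e_i/2$, where $e_1,\dots,e_d$ is the standard basis;
\item mass $v$ at each rim vertex of each $\pm\Sigma_j$;
\item mass $vI_j^2$ at each of $\pm b_j$.
\end{itemize}
For large $n$ we have $1\leq|\lambda^I|\leq2$, and we put $\mu_2^I:=\lambda^I/|\lambda^I|$. All pairs $(\mu_1,\mu_2^I)$ lie in $\cA_M$ for large $M$, with $x_0=0$ and $\varrho=1/(8\sqrt d)$.

If $I_j=0$, the interiors of $\pm\Sigma_j$ miss the convex hull of ${\rm supp}\,\mu_2^I$. Therefore
\begin{equation}\label{zeros}
\cE(\mu_1,\mu_2^I)\geq2vF_1(0)\,\#\{j:I_j=0\}.
\end{equation}
If no $I_j$ vanishes, then $\cE(\mu_1,\mu_2^I)=0$. To see this, split each point of $\pm\Sigma_j$ among the vertices according to its barycentric coordinates. This uses mass $v/(d+1)$ at each vertex. What remains of $\mu_2^I$ is a symmetric measure $\rho$ of mass $1-2Nv$, with mass at least $1/(4d)$ at each $\pm e_i/2$. We send $x\in{\rm supp}\,U$ to the probability measure
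\[
\frac\rho{|\rho|}+\sum_{i=1}^dx_i\,(\delta_{e_i/2}-\delta_{-e_i/2}).
\]
It has barycenter $x$ and $U$-average $\rho/|\rho|$. So we have built a martingale coupling of $\mu_1$ and $\mu_2^I$.

Let $P_{\rm even}$ and $P_{\rm odd}$ be the laws on $\{-k,\dots,k\}$ obtained by conditioning the weights $4^{-k}\binom{2k}{k+i}$ on the parity of $i$. A finite difference of order $2k$ annihilates polynomials of degree less than $2k$. Hence $i^2$ has the same moments up to order $k-1$ under both laws. Moreover
\[
P_{\rm odd}(0)=0,\qquad P_{\rm even}(0)=2\cdot4^{-k}\binom{2k}k\geq k^{-1/2}.
\]
Draw the $I_j$ independently from one of these two laws. Under the odd law the value is $0$. Under the even law, by \eqref{zeros} and Chebyshev's inequality, with probability tending to one it is at least
\begin{equation}\label{separation}
\frac{F_1(0)Nv}{\sqrt k}\asymp\frac{(n\log n)^{-2/(d+1)}}{\sqrt{\log n}}\geq\frac{n^{-2/(d+1)}}{\log n}.
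\end{equation}

The two laws cannot be distinguished from a Poisson process with intensity $2n\lambda^I$. Indeed, the only informative data are the numbers of points in the sets $\{\pm b_j\}$. These are independent Poisson mixtures, with parameter $t=4nvI_j^2\leq k/(4e)$. Expand $e^{-t}t^i/i!$ in powers of $t$. The terms of degree less than $k$ have the same expectation under both laws. So the total variation distance between the two mixtures is at most
\[
\sum_{p\geq k}\frac{(k/(2e))^p}{p!}\leq\sum_{p\geq k}2^{-p}\leq2n^{-2}.
\]
Since $N\leq n$ for large $n$, the two processes are within $2/n$ in total variation. With probability tending to one the process has at least $n$ points, and $n$ of them chosen at random form a sample from $\mu_2^I$. Thus the total variation distance between the two laws of a sample of size $n$ tends to $0$.
\end{example}

\begin{proof}[Proof of Theorem \ref{T-lower}]
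In Example \ref{Ex-far} we have $\BL(\mu_2,\nu_2)\leq2\varepsilon$. Since $\omega(\delta/2)\geq\omega(\delta)/2$, part (1) follows from \eqref{gap} with $\varepsilon=\delta/2$.

For (2), note that in each of Examples \ref{Ex-far} and \ref{Ex-caps} the first marginal is the same under both hypotheses. In Example \ref{Ex-far} take $\varepsilon=1/(2n)$. Then $\mu_2^{\otimes n}$ and $\nu_2^{\otimes n}$ are within $1/2$ in total variation, while the values differ by at least $\omega(1/n)/32$. In Example \ref{Ex-caps} the total variation distance tends to $0$, while the values are separated by \eqref{separation} with probability tending to one. In either case, an estimator whose mean error is a small enough fraction of the separation would, by Markov's inequality, give a test with total error probability less than $1/2$. This is impossible.
\end{proof}

\begin{example}[Convex hulls]\label{Ex-hull}
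Let $\mu_1=\mu_2$ be the uniform probability on $\B$, and let the two samples be independent. A point $x$ with $|x|\geq1-n^{-2/(d+1)}$ lies in a closed half-space of $\mu_2$-mass at most $C/n$. For large $n$ it therefore misses the convex hull of the second sample with probability at least $1/C$. Hence
\[
\E\,\cE(\mu_1^n,\mu_2^n)\geq n^{-2/(d+1)}/C,\qquad\cE(\mu_1,\mu_2)=0.
\]
So for the empirical value the lower bound holds without a logarithm, and Corollary \ref{C-couplings}(2) is optimal.

For Corollary \ref{C-couplings}(1), let $\mu_1=\nu_1$ be the uniform probability on $[-1,s]$, where $0<s<1$. Let $\boldsymbol\pi$ fix $[-1,0]$ and split each point of $(0,s]$ between $0$ and $1$. Obtain $\nu_2$ from the second marginal $\mu_2$ of $\boldsymbol\pi$ by moving its mass at $1$ to $0$. Then $\BL(\mu_2,\nu_2)\leq s^2$, but every martingale plan with $\gamma_i\leq\nu_i$ has mass at most $1-s/2$.

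Finally, the assumption on $\mu_1$ cannot be dropped. Let $d\geq2$, and let $\mu_1=\mu_2$ be the uniform probability on the unit sphere. Almost surely no point of the first sample lies in the convex hull of an independent second sample. Then $\cE(\mu_1^n,\mu_2^n)=F_1(0)+F_2(0)$ for every $n$, whereas $\cE(\mu_1,\mu_2)=0$.
\end{example}

\begin{thebibliography}{99}

\bibitem{ACJ} A. Alfonsi, J. Corbetta, B. Jourdain, Sampling of probability measures in the convex order by Wasserstein projection, Ann. Inst. Henri Poincar\'e Probab. Stat. 56 (2020), 1706--1729.

\bibitem{BP} J. Backhoff-Veraguas, G. Pammer, Stability of martingale optimal transport and weak optimal transport, Ann. Appl. Probab. 32 (2022), 721--752.

\bibitem{BS} R. F. Barber, R. J. Samworth, Local continuity of log-concave projection, with applications to estimation under model misspecification, Bernoulli 27 (2021), 2437--2472.

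\bibitem{BHP} M. Beiglb\"ock, P. Henry-Labord\`ere, F. Penkner, Model-independent bounds for option prices: a mass transport approach, Finance Stoch. 17 (2013), 477--501.

\bibitem{BJMP} M. Beiglb\"ock, B. Jourdain, W. Margheriti, G. Pammer, Approximation of martingale couplings on the line in the adapted weak topology, Probab. Theory Related Fields 183 (2022), 359--413.

\bibitem{BNT} M. Beiglb\"ock, M. Nutz, N. Touzi, Complete duality for martingale optimal transport on the line, Ann. Probab. 45 (2017), 3038--3074.

\bibitem{B} E. M. Bronshtein, $\varepsilon$-entropy of convex sets and functions, Siberian Math. J. 17 (1976), 393--398.

\bibitem{BJ} M. Br\"uckerhoff, N. Juillet, Instability of martingale optimal transport in dimension $d\geq2$, Electron. Commun. Probab. 27 (2022).

\bibitem{CMS} G. Carlier, H. Malamut, M. Sylvestre, Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization, preprint (2025).

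\bibitem{CXZ} H. Chen, R. Xu, X. Zhang, Entropic martingale optimal transport with Wasserstein relaxed marginal constraints, arXiv:2611.08743.

\bibitem{CT} N.-P. Chung, T.-S. Trinh, Weak optimal entropy transport problems, arXiv:2101.04986.

\bibitem{DF} A. Doldi, M. Frittelli, Entropy martingale optimal transport and nonlinear pricing-hedging duality, Finance Stoch. 27 (2023), 255--304.

\bibitem{DSS} L. D\"umbgen, R. Samworth, D. Schuhmacher, Approximation by log-concave distributions, with applications to regression, Ann. Statist. 39 (2011), 702--730.

\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali, Kantorovich duality for general transport costs and applications, J. Funct. Anal. 273 (2017), 3327--3405.

\bibitem{GO} G. Guo, J. Ob\l\'oj, Computational methods for martingale optimal transport problems, Ann. Appl. Probab. 29 (2019), 3311--3347.

\bibitem{HSM} S. Hundrieser, T. Staudt, A. Munk, Empirical optimal transport between different measures adapts to lower complexity, Ann. Inst. Henri Poincar\'e Probab. Stat. 60 (2024), 824--846.

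\bibitem{KDR} G. Kur, Y. Dagan, A. Rakhlin, Optimality of maximum likelihood for log-concave density estimation and bounded convex regression, arXiv:1903.05315.

\bibitem{LRS} T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, Proceedings of the 28th Conference on Learning Theory (2015).

\bibitem{LMS} M. Liero, A. Mielke, G. Savar\'e, Optimal entropy-transport problems and a new Hellinger-Kantorovich distance between positive measures, Invent. Math. 211 (2018), 969--1117.

\bibitem{MW} F. Mattesini, J. Wiesel, On the continuity of martingale optimal transport in higher dimensions, arXiv:2611.16429.

\bibitem{vdV} A. W. van der Vaart, Asymptotic statistics, Cambridge University Press, 1998.

\bibitem{W} J. Wiesel, Continuity of the martingale optimal transport problem on the real line, Ann. Appl. Probab. 33 (2023), 4645--4692.

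\bibitem{WY} Y. Wu, P. Yang, Chebyshev polynomials, moment matching, and optimal estimation of the unseen, Ann. Statist. 47 (2019), 857--883.

\bibitem{ZBG} Z. Zhou, J. Blanchet, P. W. Glynn, Distributionally robust martingale optimal transport, arXiv:2106.07191.

\end{thebibliography}

\end{document}
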